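# EXACT BANG-BANG BOUNDARY CONTROL OF REGULAR STATES FOR THE MULTIDIMENSIONAL WAVE EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a vibrating string, Dirichlet controls with values in $\{-M,0,M\}$ can bring to rest only displacements that take finitely many values. We show that this obstruction is confined to one space dimension. Let the wave equation on a smooth bounded domain in $\mathbb R^n$, $n\ge2$, be exactly controllable in time $T_0$ by square integrable Dirichlet or Neumann controls. Suppose that a sufficiently regular state can be brought to rest in time $T>T_0$ by a control bounded by $N$. Then, for all $M>N$ and $T'>T$, it can be brought exactly to rest in time $T'$ by a control that takes only the values $\pm M$. If the value zero is admitted at the beginning and at the end, each boundary point needs only finitely many switches, and for large $M$ only one rectangular pulse. For Dirichlet control on the whole boundary in dimension two or three, every state of finite energy can be brought to rest, in a sufficiently long time, by a bang-bang control of any prescribed amplitude. Examples show that regularity cannot be omitted and that the optimal control itself need not be bang-bang.

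**Key words.** boundary control, wave equation, exact controllability, bang-bang principle, $L^\infty$-optimal control, Lyapunov convexity theorem, moment problem

**AMS subject classifications.** 49J30, 93B05, 93C20, 35L05

## 1. Introduction.

This paper is concerned with boundary controls for the wave equation that take only two or three values. We ask whether such controls can bring a given state exactly to rest, and how much larger than the $L^\infty$-norm minimal control they must be.

For linear systems of finite dimension, LaSalle's bang-bang principle [11] says that the extreme control values reach every state that the intermediate values reach. It rests on Lyapunov's convexity theorem, which fails in infinite dimensions (see [9]). For the string, Gugat, Leugering, and Sklyar [7] computed the $L^p$-norm minimal Dirichlet controls and observed that they are usually not bang-bang, even for $p=\infty$. Gugat and Leugering [6] then showed that in general there is not even a feasible bang-bang control. The principle is therefore commonly regarded as unavailable for hyperbolic boundary control.

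We prove that it holds in every dimension $n\ge2$, for regular states and with arbitrarily small losses in amplitude and in time (Theorem 2.3). The only hypothesis on the system is exact controllability with $L^2$-controls in some shorter time. The regular states include all sufficiently smooth states, and all states that can be brought to rest by a continuous control vanishing at the initial and terminal times. Consequently, for smooth states and all but countably many times beyond the controllability time, the restriction to bang-bang controls does not change the optimal value of the $L^\infty$-problem. With a large amplitude, a smooth state can be brought to rest by one pulse at each boundary point (Theorem 2.1).

For Dirichlet control on the whole boundary in dimension two or three and sufficiently long times, every state of finite energy is regular. This leads to a bang-bang controllability result in the energy space, with an explicit time for $n=3$ (Theorem 2.6).

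The switching times that we obtain are measurable functions of the boundary point, and we claim no further regularity for them. We also do not decide whether the infimum of the amplitudes is attained beyond the controllability time.

The proof uses the fact that surface measure has no atoms if $n\ge2$. A convex combination of controls can then be imitated by assigning its members to finely interlaced parts of the boundary. This alone gives only approximate controllability. We therefore also average over small delays, which makes the error smooth. A smooth error can be corrected by reassigning a small fraction of the boundary points. When these steps are repeated, almost every point is reassigned only finitely often and its delay converges. The limit solves the moment problem exactly (Theorem 2.7).

Approximate versions of Lyapunov's theorem go back to Uhl [19], and Lemma 2.8 is of this kind. Hante and Sager [8] approximate relaxed trajectories of evolution equations by integer controls. Exact results have usually been obtained from the adjoint equation. For the heat equation they follow from observability on measurable sets [1]. The abstract results of [15] require attainment in a dual problem and additional conditions on the adjoint states. For waves, the adjoint trace can vanish on open sets, and we do not use an optimality system at all. The property studied in [13] for wave-type equations is saturation of a spatial norm of the control, which does not restrict its values. Our alternation of oscillation and correction is in the spirit of convex integration [14] and of the Baire category method [3].

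Bounded controls for smooth data are known. Romanov and Shamaev [17] obtain small Neumann controls for a star-shaped membrane with data in $H^6\times H^5$. The smooth controls of Ervedoza and Zuazua [5], combined with the Sobolev embedding, give bounded Dirichlet controls for compatible data in $H^s\times H^{s-1}$ with $s>n/2$. This does not cover finite energy, for which we prove an $L^1$ observability inequality.

The plan of the paper is the following. Section 2 treats Dirichlet control. Sections 2.1–2.4 contain the problem and the results, and section 2.5 gives examples that delimit them. After the moment problem has been introduced in section 2.6, we prove the convexity theorem in section 2.7 and the main results in sections 2.8–2.10. The examples are verified in section 2.11. Section 3 treats Neumann control.

## 2. Dirichlet boundary control.

### 2.1. The initial-value problem.

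Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary and outer normal $\nu$. Let $\Gamma$ be a nonempty open subset of $\partial\Omega$ with surface measure $|\Gamma|$, and put $\Sigma_T=\Gamma\times(0,T)$. A *control on* $(0,T)$ is a real function $f\in L^2(\Sigma_T)$, always extended by zero to $\partial\Omega\times\mathbb R$. We consider

$$y_{tt}=\Delta y\quad\text{in }\Omega\times(0,T),\tag{2.1}$$

$$y(\cdot,0)=y_0,\qquad y_t(\cdot,0)=y_1,\tag{2.2}$$

$$y=f\quad\text{on }\partial\Omega\times(0,T).\tag{2.3}$$

We say that $f$ *stops* $(y_0,y_1)$ *in time* $T$ if

$$y(\cdot,T)=y_t(\cdot,T)=0.\tag{2.4}$$

By reversal of time, this is equivalent to reaching a target from rest, as in [7].

Let $(\varphi_k)_{k\ge1}$ be a real orthonormal basis of Dirichlet eigenfunctions, with $-\Delta\varphi_k=\lambda_k^2\varphi_k$ and $0<\lambda_1\le\lambda_2\le\cdots$. We identify $(y_0,y_1)$ with the complex sequence $z$ given by

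$$z_k=i\lambda_k\langle y_0,\varphi_k\rangle-\langle y_1,\varphi_k\rangle .$$

Let $X^s$ be the real Hilbert space with the norm $\|z\|_s^2=\sum_k\lambda_k^{2s-2}|z_k|^2$. A *state* is an element of some $X^s$. We have $X^0=L^2\times H^{-1}$ and $X^1=H^1_0\times L^2$, with $\|z\|_1^2=\int_\Omega(|\nabla y_0|^2+y_1^2)$. Data in $C_c^\infty(\Omega)$ belong to every $X^s$.

### 2.2. The optimization problem.

The optimal value of the $L^\infty$-problem is

$$N_T(z)=\inf\{\|f\|_{L^\infty(\Sigma_T)}: f\text{ stops }z\text{ in time }T\}\in[0,\infty].$$

It is attained whenever it is finite, by weak* compactness. It is subadditive and absolutely homogeneous in $z$, and nonincreasing in $T$. We compare it with

$$B_T(z)=\inf\{M>0:\ z\text{ is stopped in time }T\text{ by some }f\text{ with }|f|=M\text{ a.e. on }\Sigma_T\}.$$

Given an amplitude $M>0$, a *bang-bang signal on an interval* $J$ is a function of $t$ that takes the values $\pm M$ on $J$, has finitely many switches, and vanishes outside $J$. A *pulse in* $(0,T)$ is a function $\pm M\mathbf 1_{(\alpha,\beta)}$ with $0\le\alpha\le\beta\le T$.

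### 2.3. Exact controllability.

Our hypothesis is the following.

**(H)** *There are $T_0>0$ and $s_0\in\mathbb R$ such that every state in $X^{s_0}$ is stopped in time $T_0$ by a control in $L^2(\Sigma_{T_0})$.*

It holds with $s_0=0$ if $\Gamma=\partial\Omega$ and $T_0$ exceeds the diameter of a ball containing $\Omega$ [10]. More generally, it holds under the geometric control condition of Bardos, Lebeau, and Rauch [2].

**Theorem 2.1.** *Assume* (H). *There is a number $s_1$, and for each $T>T_0$ a constant $C$, with the following property. If $z\in X^{s_1}$ and $M>C\|z\|_{s_1}$, then $z$ is stopped in time $T$ by a control*

$$f(x,t)=M\,\sigma(x)\,\mathbf 1_{(\alpha(x),\beta(x))}(t),$$

*where $\sigma:\Gamma\to\{-1,1\}$ and $\alpha,\beta:\Gamma\to[0,T]$ are measurable and $\alpha\le\beta$.*

The conclusion in turn implies (H) with $T$ in place of $T_0$. Thus, up to an arbitrarily small increase of the time, controllability of smooth states by single pulses is equivalent to their controllability by arbitrary controls.

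### 2.4. The bang-bang principle.

**Definition 2.2.** *A state $z$ is $T$-regular if for each $\eta>0$ there is a state $z'$ with finitely many nonzero entries such that $N_T(z-z')<\eta$.*

Under (H) and for $T>T_0$, all states in $X^{s_1}$ are $T$-regular. So are all states stopped by a control that is continuous on $\overline\Gamma\times[0,T]$ and vanishes at $t=0$ and $t=T$ (see Lemma 2.10). Our main result is the following.

**Theorem 2.3.** *Assume* (H). *Let $T_0<T<T'$, let $z$ be $T$-regular, and let $M>N_T(z)$.*

(a) *The state $z$ is stopped in time $T'$ by a control $f$ with $|f|=M$ a.e. on $\Sigma_{T'}$. For a.e. $x$, the function $f(x,\cdot)$ has finitely many switches in each compact subinterval of $(0,T')$.*

(b) *The state $z$ is also stopped in time $T'$ by a control $f$ such that, for a.e. $x$, $f(x,\cdot)$ is a bang-bang signal on an interval $J_x\subset(0,T')$ of length $(T+T')/2$.*

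(c) *If $z\in X^{s_1}$, the control in* (b) *can be chosen so that the number of switches is bounded independently of $x$.*

**Corollary 2.4.** *Assume* (H) *and let $z\in X^{s_1}$. Then $B_T(z)=N_T(z)$ for all $T>T_0$, with at most countably many exceptions.*

The bang-bang control can also reproduce the whole optimal trajectory with any given accuracy.

**Proposition 2.5.** *In Theorem 2.3, let $h$ be any control with $\|h\|_\infty\le M$ that stops $z$ in time $T$, and let $\eta>0$. The control $f$ in* (a) *can be chosen so that the displacements produced by $f$ and $h$ differ by at most $\eta$ in $L^2(\Omega)$ at every time.*

The next result needs neither (H) nor regularity beyond finite energy.

**Theorem 2.6.** *Let $n\in\{2,3\}$ and $\Gamma=\partial\Omega$. There are constants $T_\Omega,C_\Omega$ with the following property. For every $z\in X^1=H_0^1\times L^2$, every $M>0$, and every*

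$$T'>T_\Omega\,(1+C_\Omega\|z\|_1/M),$$

*conclusions* (a) *and* (b) *of Theorem 2.3 hold, with some $T<T'$ in* (b). *If $n=3$ and $d=\operatorname{diam}\Omega$, it suffices that*

$$T'>3d+\tfrac34\sqrt d\;\|z\|_1/M .$$

For fixed $z\neq0$, growth of order $1/M$ is unavoidable, as (2.7) below shows.

### 2.5. Examples.

**2.5.1. Example 1.** The assumption $n\ge2$ is necessary. On an interval, d'Alembert's formula expresses $y_0(x)$ as a finite signed sum of values of the controls (see [6], [7]). If these lie in $\{-M,0,M\}$, then $y_0\in M\mathbb Z$ a.e. So no state with $0\ne y_0\in H^1_0$ can be stopped in this way, whatever the time and the amplitude.

In the next two examples $\Omega$ is the unit ball of $\mathbb R^3$ and $\Gamma=\partial\Omega$, so that (H) holds for each $T_0>2$. The proofs are in section 2.11.

**2.5.2. Example 2.** There is a state that belongs to every $X^s$ and whose $L^\infty$-norm minimal control for $T=2$ is unique, continuous, and nonconstant. Thus LaSalle's principle is false in its literal form. For $T<2$, different controls stop different states, so the assumption on the time cannot simply be dropped.

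**2.5.3. Example 3.** There is a state $z$ with $N_4(z)<1$ that is not stopped in time $5$ by any control with values in $\{-1,0,1\}$. Thus regularity cannot be omitted from Theorem 2.3.

### 2.6. Weak solutions and a trigonometric moment problem.

Put $b_k=-\partial_\nu\varphi_k$ on $\Gamma$. By Weyl's law and elliptic regularity, there is $a>0$ such that

$$\sum_k\lambda_k^{-a}\,(1+\|b_k\|_\infty)<\infty.\tag{2.5}$$

The weak solution of (2.1)–(2.3) is $y=\sum_kY_k(t)\varphi_k$, where

$$Y_k''+\lambda_k^2Y_k=\int_\Gamma f(x,t)b_k(x)\,dx.\tag{2.6}$$

The derivative of $e^{i\lambda_kt}(Y_k'-i\lambda_kY_k)$ is $e^{i\lambda_kt}$ times the right-hand side of (2.6). Hence $f$ stops $z$ if and only if

$$(Lf)_k:=\int_{\mathbb R}\int_\Gamma f(x,t)\,b_k(x)\,e^{i\lambda_kt}\,dx\,dt=z_k\quad\text{for all }k.\tag{2.7}$$

For a complex sequence $c$ with finitely many nonzero entries, define

$$\psi_c(x,t)=\operatorname{Re}\sum_kc_kb_k(x)e^{i\lambda_kt},\qquad\text{so that}\qquad \operatorname{Re}\sum_kc_k(Lf)_k=\iint f\psi_c.\tag{2.8}$$

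A *mollifier* is a function $\rho\in C_c^\infty(0,\infty)$ with $\rho\ge0$ and $\int\rho=1$. Its *width* is the maximum of its support. We write $\rho*f$ for convolution in $t$. Put $\hat\rho(\lambda)=\int\rho(\tau)e^{i\lambda\tau}d\tau$ and $\rho*z=(\hat\rho(\lambda_k)z_k)_k$. Delaying $f$ by $\tau$ multiplies $(Lf)_k$ by $e^{i\lambda_k\tau}$, and therefore

$$L(\rho*f)=\rho*Lf .$$

Since $\hat\rho$ decreases rapidly, (2.5) shows that $f\mapsto\rho*Lf$ is a norm limit of finite-rank operators from $L^2(\Sigma_T)$ to $X^s$. So this operator is *compact*, for all $T$ and $s$. Also, for $z\in X^s$, dominated convergence gives $\|\rho*z-z\|_s\to0$ as the width tends to zero.

### 2.7. An exact convexity theorem.

Let $\mathcal S$ be any nonempty bounded subset of $L^2(0,T)$, regarded as the set of signals that one boundary point can emit. Define

$$\mathcal A(\mathcal S)=\{f\in L^2(\Sigma_T): f(x,\cdot)\in\mathcal S\text{ for a.e. }x\},\qquad K(\mathcal S)=L\big(\overline{\operatorname{co}}\,\mathcal A(\mathcal S)\big),$$

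where $\overline{\operatorname{co}}$ denotes the closed convex hull in $L^2$. Thus $K(\mathcal S)$ consists of the states that relaxed controls can stop.

**Theorem 2.7.** *Let $p$ be a subadditive, absolutely homogeneous function from states to $[0,\infty]$, with $p\le C\|\cdot\|_s$ for some $C$ and $s$. Let $z$ be a state such that*

(i) *for some $r>0$, $K(\mathcal S)$ contains all states $w$ with $p(w-z)\le r$;*

(ii) *$p(\rho*z-z)\to0$ as the width of the mollifier $\rho$ tends to zero.*

*Then, for every $\delta>0$, $z$ is stopped in time $T+\delta$ by a control of the form*

$$f(x,t)=v_x(t-\tau_x),\qquad v_x\in\mathcal S,\quad0\le\tau_x\le\delta\quad\text{for a.e. }x.$$

*In particular, this holds for every interior point of $K(\mathcal S)\cap X^s$ in $X^s$.*

The assumption $n\ge2$ enters the proof only through the following lemma.

**Lemma 2.8.** *Let $\mathcal G_1,\mathcal G_2\subset L^2(\Sigma_{T'})$, let $u_i\in\overline{\operatorname{co}}\,\mathcal G_i$, and let $\varepsilon\in[0,1]$, $\eta>0$. Let $A$ be a compact linear operator from $L^2(\Sigma_{T'})$ to a normed space. Then there is a control $g$ with*

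$$\|A(g-(1-\varepsilon)u_1-\varepsilon u_2)\|<\eta$$

*that is obtained by dividing $\Gamma$ into finitely many measurable pieces and using on each piece a member of $\mathcal G_1$ or of $\mathcal G_2$. The pieces assigned to $\mathcal G_2$ have total measure $\varepsilon|\Gamma|$.*

*Proof.* Since $A$ is continuous, we may assume that $(1-\varepsilon)u_1+\varepsilon u_2$ is a finite convex combination $\sum_i\theta_iG_i$ in which the members taken from $\mathcal G_2$ have total weight $\varepsilon$. Cut $\Gamma$ into finitely many cells of diameter at most $1/m$. As surface measure has no atoms, each cell can be cut into parts of relative measures $\theta_i$. Let $E_i^m$ be the union of the $i$th parts. Then $|E_i^m|=\theta_i|\Gamma|$.

Testing with uniformly continuous functions shows that $\mathbf 1_{E_i^m}\to\theta_i$ weakly* in $L^\infty(\Gamma)$. Hence $g^m=\sum_i\mathbf 1_{E_i^m}G_i$ converges weakly to $\sum_i\theta_iG_i$, and $Ag^m$ converges in norm. □

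**2.7.1. Proof of Theorem 2.7.** Write $\mathcal A=\mathcal A(\mathcal S)$ and $T'=T+\delta$. Fix $\varepsilon\in(0,1]$, and for $j\ge1$ put

$$\varepsilon_j=2^{-j}\varepsilon,\qquad\delta_j=2^{-j}\delta,\qquad T_j=T'-2\delta_j .$$

Then $T_1=T$ and $T_{j+1}=T_j+\delta_j$. By (ii), there are mollifiers $\rho_j$ of width at most $\delta_j$ with $p(\rho_j*z-z)\le\varepsilon_jr/2$.

We construct controls $q_j$ ($j\ge0$) with $Lq_j=z$, and controls $g_j$ on $(0,T_j)$ ($j\ge1$) with

$$p\big(\rho_j*L(g_j-q_{j-1})\big)\le\varepsilon_jr/2.\tag{2.9}$$

By (i), there is $q_0\in\overline{\operatorname{co}}\,\mathcal A$ with $Lq_0=z$. Lemma 2.8, applied with $\mathcal G_1=\mathcal G_2=\mathcal A$, $u_1=u_2=q_0$, and the compact operator $\rho_1*L$ into $X^s$, gives $g_1\in\mathcal A$ that satisfies (2.9).

Suppose that $q_{j-1}$ and $g_j$ have been constructed. By (2.9) and the choice of $\rho_j$, we have $p(\rho_j*Lg_j-z)\le\varepsilon_jr$. Therefore the state

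$$w_j=z+\frac{1-\varepsilon_j}{\varepsilon_j}\,(z-\rho_j*Lg_j)$$

satisfies $p(w_j-z)\le r$. By (i), $w_j=Lh_j$ for some $h_j\in\overline{\operatorname{co}}\,\mathcal A$. Define

$$q_j=(1-\varepsilon_j)\,\rho_j*g_j+\varepsilon_jh_j.\tag{2.10}$$

Then $Lq_j=z$. Put

$$\mathcal G_1=\{g_j(\cdot,\cdot-\tau):0\le\tau\le\delta_j\},\qquad\mathcal G_2=\mathcal A.\tag{2.11}$$

The control $\rho_j*g_j$ is an average of members of $\mathcal G_1$, so it lies in $\overline{\operatorname{co}}\,\mathcal G_1$. We apply Lemma 2.8 to the combination (2.10) and the operator $\rho_{j+1}*L$. This gives a control $g_{j+1}$ on $(0,T_{j+1})$ that satisfies (2.9) for $j+1$, which completes the induction.

By construction, there is a set $D_j\subset\Gamma$ of measure $\varepsilon_j|\Gamma|$ such that $g_{j+1}(x,\cdot)\in\mathcal S$ for a.e. $x\in D_j$, while

$$g_{j+1}(x,t)=g_j(x,t-\tau_j(x)),\qquad0\le\tau_j(x)\le\delta_j,\qquad\text{for }x\notin D_j .$$

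Since $\sum_j|D_j|<\infty$, almost every $x$ belongs to only finitely many $D_j$. For almost every $x$ there are therefore an index $j_0$ and a signal $v_x\in\mathcal S$ with

$$g_j(x,t)=v_x\big(t-\tau_{j_0}(x)-\dots-\tau_{j-1}(x)\big)\qquad(j\ge j_0).$$

The accumulated delays converge to a number $\tau_x\in[0,\delta]$. Translation is continuous in $L^2(\mathbb R)$, so $g_j(x,\cdot)$ converges to $f(x,\cdot):=v_x(\cdot-\tau_x)$. Since $\mathcal S$ is bounded, dominated convergence gives $g_j\to f$ in $L^2(\Gamma;L^2(0,T'))$.

It follows that $\rho_j*g_j\to f$. The $h_j$ are bounded in $L^2$, so (2.10) gives $q_j\to f$. As $Lq_j=z$ for all $j$, we conclude that $Lf=z$. □

### 2.8. Controllability by relaxed pulses.

To use Theorem 2.7, we need interior points. Let $\mathcal P_T$ be the set of pulses of amplitude $M$ in $(0,T)$.

**Lemma 2.9.** *Assume* (H). *There is a number $s_1$, and for each $T>T_0$ a constant $C_T$, such that $K(\mathcal P_T)$ contains all $z$ with $C_T\|z\|_{s_1}\le M$. In particular, $N_T\le C_T\|\cdot\|_{s_1}$.*

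*Proof.* The set $K(\mathcal P_T)$ is convex. As the image of a weakly compact set, it is compact in the product topology of $\mathbb C^{\mathbb N}$. By the separation theorem and (2.8), it contains $z$ provided that

$$\operatorname{Re}\sum_kc_kz_k\le\sup_{f\in\mathcal A(\mathcal P_T)}\iint f\psi_c\tag{2.12}$$

for all finitely supported $c$. Put

$$\omega(x)=\max_{0\le\alpha\le\beta\le T}\Big|\int_\alpha^\beta\psi_c(x,t)\,dt\Big| .$$

Choose at each $x$ the best pulse with endpoints in a fixed finite grid, and then refine the grid. This shows that the supremum in (2.12) equals $M\int_\Gamma\omega$.

We may assume that $s_0\ge1$. By the open mapping theorem, the control in (H) can be chosen with $L^2$-norm at most $C\|z\|_{s_0}$. Apply this to the state whose only nonzero entry is $\bar c_k$, in position $k$. By (2.8), every finitely supported $c$ satisfies

$$|c_k|\le C\lambda_k^{s_0-1}\|\psi_c\|_{L^2(\Sigma_{T_0})}.\tag{2.13}$$

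Put $\gamma=2s_0+a-1$ and $Q=\max_l\lambda_l^{-\gamma}|c_l|$. Fix a mollifier $\kappa$ of width at most $\min\{1,\lambda_1(T-T_0)\}$. For given $k$, let $c'_l=\hat\kappa(\lambda_l/\lambda_k)c_l$. Then $|c_k'|\ge|c_k|/2$, because $\operatorname{Re}\hat\kappa(1)\ge\cos1$. Moreover,

$$\psi_{c'}(x,t)=\int\lambda_k\kappa(\lambda_k\tau)\,\psi_c(x,t+\tau)\,d\tau .$$

An integration by parts gives $|\psi_{c'}(x,t)|\le C\lambda_k\omega(x)$ for $0<t<T_0$. On the other hand, (2.5) and the rapid decrease of $\hat\kappa$ give

$$|\psi_{c'}|\le Q\sum_l|\hat\kappa(\lambda_l/\lambda_k)|\,\lambda_l^{\gamma+a}\,\lambda_l^{-a}\|b_l\|_\infty\le CQ\lambda_k^{\gamma+a}.$$

We multiply these two bounds and insert the result into (2.13) for $c'$. This yields

$$|c_k|^2\le C\lambda_k^{2s_0-2}\lambda_k^{\gamma+a+1}Q\int_\Gamma\omega=C\lambda_k^{2\gamma}Q\int_\Gamma\omega .$$

Taking the maximum over $k$, we find $Q\le C\int_\Gamma\omega$. With $s_1=\gamma+1+a/2$, the Cauchy–Schwarz inequality and (2.5) now give

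$$\operatorname{Re}\sum_kc_kz_k\le Q\sum_k\lambda_k^\gamma|z_k|\le C_T\|z\|_{s_1}\int_\Gamma\omega .$$

So (2.12) holds if $C_T\|z\|_{s_1}\le M$. □

**Lemma 2.10.** *Assume* (H) *and $T>T_0$. Every $z\in X^{s_1}$ is $T$-regular. So is $Lh$, if $h$ is continuous on $\overline\Gamma\times[0,T]$ and vanishes at $t=0$ and $t=T$.*

*Proof.* The first assertion follows from Lemma 2.9 by truncation of $z$. The control $h$ is a uniform limit of controls $h'$ that are smooth in $t$, uniformly in $x$, with compact time support in $(0,T)$. Integration by parts in (2.7) shows that $Lh'\in X^{s_1}$. Finally, $N_T(Lh-Lh')\le\|h-h'\|_\infty$. □

**2.8.1. Proof of Theorem 2.1.** Let $T_*=(T_0+T)/2$ and $C=C_{T_*}$. By Lemma 2.9, $z$ is an interior point of $K(\mathcal P_{T_*})\cap X^{s_1}$. Apply Theorem 2.7 with $\delta=T-T_*$. A delayed pulse is a pulse. Its sign and endpoints can be recovered from $\int f\,dt$ and $\int tf\,dt$, so they are measurable in $x$; where the pulse is zero we take $\sigma=1$ and $\alpha=\beta=0$. □

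### 2.9. Bang-bang controls with nearly minimal amplitude.

**2.9.1. Proof of Theorem 2.3.** Put $T_*=(T+T')/2$ and $\delta=(T'-T)/2$. Let $\mathcal S$ be the set of bang-bang signals on $(0,T_*)$, and let $\mathcal S_m$ consist of those with at most $m$ switches.

Call a control on $(0,T_*)$ *elementary* if it is bounded by $M$ and constant on the cells $E_i\times J_l$ of a finite product partition, where the $J_l$ are intervals. A cube is the convex hull of its vertices, so each elementary control lies in $\operatorname{co}\mathcal A(\mathcal S_m)$ for some $m$. Elementary controls are $L^2$-dense among the controls bounded by $M$. Hence

$$\overline{\operatorname{co}}\,\mathcal A(\mathcal S)=\{h:\|h\|_{L^\infty(\Sigma_{T_*})}\le M\},\qquad K(\mathcal S)=\{w:N_{T_*}(w)\le M\}.$$

*Part* (b). We apply Theorem 2.7 with $T_*$ in place of $T$ and $p=N_{T_*}$, which is allowed by Lemma 2.9. Condition (i) holds with $r=M-N_T(z)$. If $\rho$ has width at most $\delta$, then $N_{T_*}(\rho*w)\le N_T(w)$ for all $w$. Thus, for every finitely supported $z'$,

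$$N_{T_*}(\rho*z-z)\le2N_T(z-z')+C_{T_*}\|\rho*z'-z'\|_{s_1}.$$

Since $z$ is $T$-regular, (ii) follows. This proves (b).

*Part* (a). With the same data, we repeat the construction of section 2.7.1 with one change. It ensures that $g_j(x,\cdot)$ is a bang-bang signal on the whole of $(0,T_j)$, as is true for $j=1$.

Suppose that this holds for $j$. Each member $G$ of the families (2.11) then consists of bang-bang signals on one interval $J\subset(0,T_{j+1})$, namely $(\tau,\tau+T_j)$ or $(0,T_*)$. It is the mean of the two controls

$$G^\pm=G\pm M\,\mathbf 1_{(0,T_{j+1})\setminus J}(t).$$

We replace each $G$ by $G^+$ and $G^-$. This can only enlarge the closed convex hulls, so Lemma 2.8 applies as before. It gives a control $g_{j+1}$ of the required form.

For almost every $x$ there are now $j_0$ and numbers $\tau_j\in[0,\delta_j]$ with

$$g_{j+1}(x,t+\tau_j)=g_j(x,t)\qquad\text{for }0<t<T_j,\ j\ge j_0 .$$

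Put $\xi_j=\sum_{l\ge j}\tau_l\le2\delta_j$. The intervals $I_j=(\xi_j,\xi_j+T_j)$ increase to $(0,T')$, and $g_{j+1}(x,t-\xi_{j+1})=g_j(x,t-\xi_j)$ on $I_j$. Hence the formula $f(x,t)=g_j(x,t-\xi_j)$ for $t\in I_j$ defines a function on $(0,T')$. It has the values $\pm M$ and finitely many switches in each $I_j$.

Since $\xi_j\to0$, we have $g_j(x,\cdot)\to f(x,\cdot)$ in $L^2$. As in section 2.7.1, it follows that $q_j\to f$ and $Lf=z$.

*Part* (c). Let $\mathcal S_m'\subset L^2(0,T_*+\delta/2)$ consist of the members of $\mathcal S_m$ delayed by at most $\delta/2$. By Theorem 2.7, applied with the delay bound $\delta/2$, it suffices to show that $z$ is an interior point of $K(\mathcal S_m')\cap X^{s_1}$ for some $m$.

A control in $\mathcal A(\mathcal P_{T_*})$ is the mean of two controls in $\mathcal A(\mathcal S_2)$, obtained by replacing the value zero by $M$ and by $-M$. So for $m\ge2$, Lemma 2.9 shows that $K(\mathcal S_m')$ contains the ball $\|w\|_{s_1}\le r_0:=M/C_{T_*}$.

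Since $M>N_T(z)$, we can write $z=(1-\theta)Lh$ with $0<\theta<1$ and a control $h$ on $(0,T)$ bounded by $M$. Choose first a mollifier $\rho$ of width at most $\delta/2$, and then an elementary control $h'$, such that

$$\|\rho*z-z\|_{s_1}\le\theta r_0/4,\qquad\|\rho*L(h-h')\|_{s_1}\le\theta r_0/4 .$$

For some $m\ge2$ we have $h'\in\operatorname{co}\mathcal A(\mathcal S_m)$, and hence $\rho*Lh'\in K(\mathcal S_m')$. Every $w$ with $\|w-z\|_{s_1}\le\theta r_0/2$ has the form $(1-\theta)\rho*Lh'+\theta w'$ with $\|w'\|_{s_1}\le r_0$. By convexity, $w\in K(\mathcal S_m')$. □

**2.9.2. Proof of Corollary 2.4.** Clearly $B_T\ge N_T$. The function $T\mapsto N_T(z)$ is finite and monotone on $(T_0,\infty)$, so it has at most countably many discontinuities. If it is continuous at $T'$ and $M>N_{T'}(z)$, then $M>N_T(z)$ for some $T\in(T_0,T')$. Theorem 2.3(a) gives $B_{T'}(z)\le M$. □

**2.9.3. Proof of Proposition 2.5.** Let $Wf$ be the displacement produced by $f$ from zero initial data, extended by zero for $t<0$. By [12], $W$ is bounded from $L^2(\Sigma_{T'})$ to $Z=C([0,T'];L^2(\Omega))$. It commutes with convolution by a mollifier $\rho$.

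The operator $\rho*W$ is compact. Indeed, if $f$ ranges over a bounded set, then $y=\rho*Wf$ is bounded in $C^2([0,T'];L^2(\Omega))$. Also, $y(t)$ solves $\Delta y(t)=y_{tt}(t)$ with boundary values bounded in $L^2(\partial\Omega)$. So $y(t)$ is bounded in $H^{1/2}(\Omega)$, and the Arzelà–Ascoli theorem applies.

In the construction for part (a), take $q_0=h$. Choose $\rho_j$ so narrow that also $\|\rho_j*Wh-Wh\|_Z\le\varepsilon_j$. Apply Lemma 2.8 to the pair of operators $(\rho_j*L,\rho_j*W)$, so that also $\|\rho_j*W(g_j-q_{j-1})\|_Z\le\varepsilon_j$. Convolution with $\rho_j$ is a contraction of $Z$, so (2.10) gives

$$\|W(q_j-h)\|_Z\le\|W(q_{j-1}-h)\|_Z+C\varepsilon_j ,$$

where $C$ is independent of $j$ and $\varepsilon$. Hence $\|W(f-h)\|_Z\le C\varepsilon$, and $\varepsilon$ can be chosen arbitrarily small. □

### 2.10. States of finite energy.

We represent an adjoint solution once by its past boundary data and once by its future boundary data, and then multiply the two representations. The same device underlies uncertainty principles such as those in [4].

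**Lemma 2.11.** *Let $n\in\{2,3\}$ and $\Gamma=\partial\Omega$. There are $T_\Omega$ and $C_\Omega$ such that $N_{T_\Omega}\le C_\Omega\|\cdot\|_1$. For $n=3$ one can take $T_\Omega=3d$ and $C_\Omega=1/(4\sqrt d)$.*

*Proof.* Write $|c|^2=\sum_k|c_k|^2$ and $d=\operatorname{diam}\Omega$. By the separation argument of Lemma 2.9, applied to a ball of $L^\infty(\Sigma_T)$, it suffices to show for $T=T_\Omega$ and all finitely supported $c$ that

$$|c|\le C_\Omega\|\psi_c\|_{L^1(\Sigma_T)}.\tag{2.14}$$

Let $u=\operatorname{Re}\sum_kc_k\varphi_ke^{i\lambda_kt}$ in $\Omega\times\mathbb R$, extended by zero to $\mathbb R^{n+1}$. By orthogonality, every interval $I$ satisfies

$$\int_I\int_\Omega u^2\ge\tfrac12\big(|I|-\lambda_1^{-1}\big)|c|^2.\tag{2.15}$$

Write $\Box=\partial_t^2-\Delta$. Green's formula gives $\Box u=-\psi_c\,dS$, where $dS$ is surface measure on $\partial\Omega\times\mathbb R$. Let $G_+$ and $G_-$ be the forward and backward fundamental solutions of $\Box$. For $\chi\in C_c^\infty(\mathbb R)$, the function $\chi(t)u$ has compact support. Hence

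$$\chi u=G_\pm*\big(-\chi\psi_c\,dS+2(\chi'u)_t-\chi''u\big),\tag{2.16}$$

where the convolution is now in space and time.

For $n=2,3$, the distributions $G_\pm$ are nonnegative measures. The convolution $G_+*G_+$ is the forward fundamental solution of $\Box^2$. It vanishes outside the cone $t>|x|$, and inside the cone it equals (see [16])

$$\frac1{4\pi}\sqrt{t^2-|x|^2}\quad(n=2),\qquad\frac1{8\pi}\quad(n=3).$$

Let $\Lambda_T$ be its supremum for $t\le T$. Let $\mu$ be a finite signed measure on $\partial\Omega\times[0,T]$ such that $G_\pm*\mu$ are bounded functions on an open set $O$. We claim that

$$\int_O|G_+*\mu|\,|G_-*\mu|\le\tfrac12\Lambda_T\|\mu\|^2,\tag{2.17}$$

where $\|\mu\|$ is the total variation. For a smooth compactly supported density $\mu$ in $\mathbb R^n\times[0,T]$, the left-hand side is at most

$$\int(G_+*|\mu|)(G_-*|\mu|)=\int(G_+*G_+*|\mu|)\,|\mu| .$$

Only pairs of times $t>t'$ contribute to the last expression, which gives (2.17). The general case follows by mollification, Fatou's lemma, and the continuity of $\Lambda_T$ in $T$.

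*Case $n=3$.* Let $T=3d$, $O=\Omega\times(d,2d)$, and $\chi=1$ near $[0,T]$. The measures $G_\pm$ are supported where $|t|=|x|$. So (2.16) gives $u=G_+*\mu=G_-*\mu$ on $O$, where $\mu$ is the restriction of $-\psi_c\,dS$ to $\Sigma_T$. Since $\Omega$ lies in a slab of width $d$, we have $\lambda_1\ge\pi/d$. Now (2.15) and (2.17) give

$$\frac d3|c|^2\le\int_Ou^2\le\frac1{16\pi}\|\psi_c\|^2_{L^1(\Sigma_T)} .$$

This implies (2.14) with the stated constant.

*Case $n=2$.* Let $T\ge10d$ and $O=\Omega\times(2T/5,3T/5)$. Take $\chi(t)=\chi_0(t/T)$, where $\chi_0\in C_c^\infty(0,1)$ has values in $[0,1]$ and equals $1$ on $[1/5,4/5]$. Put $\mu=-\chi\psi_c\,dS$. On $O$, (2.16) reads $u=G_\pm*\mu+R_\pm$, where $R_\pm$ comes from the terms with $\chi'$ and $\chi''$.

In these terms the time differences are at least $T/5\ge2d$ and the space differences are at most $d$. There the kernel $(2\pi)^{-1}(t^2-|x|^2)^{-1/2}$ is $O(T^{-1})$, and its time derivative is $O(T^{-2})$. Moreover, $\chi'=O(T^{-1})$, $\chi''=O(T^{-2})$, and $\int_0^T\int_\Omega|u|\le CT|c|$. Therefore $|R_\pm|\le CT^{-2}|c|$ on $O$.

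We have $(u-R_+)(u-R_-)\ge\frac12(u^2-R_+^2-R_-^2)$. Together with (2.15) and (2.17), this gives

$$\Big[\tfrac14\big(T/5-\lambda_1^{-1}\big)-CT^{-3}\Big]|c|^2\le\frac T{8\pi}\|\psi_c\|_{L^1(\Sigma_T)}^2,$$

with $C$ independent of $T$. For large $T$, (2.14) follows. □

**2.10.1. Proof of Theorem 2.6.** By Lemma 2.11, (H) holds with $T_0=T_\Omega$ and $s_0=1$, and every $z\in X^1$ is $T$-regular for $T\ge T_\Omega$. Let $m=\lfloor C_\Omega\|z\|_1/M\rfloor+1$.

For $j=0,\dots,m-1$, the state $(e^{-i\lambda_kjT_\Omega}z_k/m)_k$ has norm $\|z\|_1/m$. Take a control for it from Lemma 2.11 and delay this control by $jT_\Omega$. The resulting controls act on disjoint time intervals, and their sum stops $z$. Thus

$$N_{mT_\Omega}(z)\le C_\Omega\|z\|_1/m<M .$$

Since $mT_\Omega<T'$, Theorem 2.3 applies with any $T\in(mT_\Omega,T')$. □

### 2.11. Radial states in a ball.

We now verify Examples 2 and 3. The frequencies of the unit ball in $\mathbb R^3$ are the positive zeros $\lambda_{\ell,m}$, $m\ge1$, of the Bessel functions $J_{\ell+1/2}$. We have $\lambda_{0,m}=m\pi$ and, for fixed $\ell$ (see [20]),

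$$\lambda_{\ell,m}=(m+\ell/2)\pi+O(1/m).\tag{2.18}$$

The corresponding $b_k$ are nonzero multiples of real spherical harmonics $Y$ of degree $\ell$, which we take orthonormal for the normalized surface measure. Let $f_Y(t)$ be the coefficient of $Y$ in $f(\cdot,t)$, and let $\bar f(t)$ be the spherical mean. Then $Lf=0$ if and only if $\int f_Y(t)e^{\pm i\lambda_{\ell,m}t}dt=0$ for all $Y$ and $m$.

**2.11.1. Verification of Example 2.** Suppose first that $Lf=0$ and that $f$ is supported in a time interval of length $\vartheta<2$. After centering the interval, the Fourier transform of $f_Y$ is an entire function bounded by $Ce^{\vartheta|\operatorname{Im}\zeta|/2}$. By (2.18), it has at least $2R/\pi-O(1)$ zeros in $|\zeta|\le R$. Unless it vanishes identically, Jensen's formula gives $2R/\pi\le\vartheta R/\pi+O(\log R)$, which is impossible. Hence $f=0$. This proves the assertion for $T<2$.

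Let $h=h(t)$ be smooth on $[0,2]$, with $|h|\le1$, $h=1$ outside $(1/2,3/2)$, and $h=-1$ near $t=1$. The state $z=Lh$ has only radial components, and these decrease rapidly. So $z$ belongs to every $X^s$.

Let $f$ be a control on $(0,2)$ with $|f|\le1$ and $Lf=z$. The equations for $\ell=0$ show that $\bar f-h$ is constant. The constant is zero, since $h$ takes each of the values $\pm1$ on an interval. Therefore $f=1=h$ for $t\in(0,2)\setminus(1/2,3/2)$. By the first paragraph, $f=h$. □

**2.11.2. Verification of Example 3.** Let $\varepsilon=1/100$, and let $D\subset(1,3/2)$ be compact and nowhere dense, with positive measure. Define $h=h(t)$ on $(0,4)$ by $h(t+2)=h(t)$ and

$$h=0\text{ on }(0,1),\quad h=\tfrac14\text{ on }D,\quad h=1-\varepsilon\text{ on }(1,\tfrac32)\setminus D,\quad h=\varepsilon-1\text{ on }(\tfrac32,2).$$

Then $z=Lh$ satisfies $N_4(z)\le1-\varepsilon$. Suppose that a control $f$ on $(0,5)$ with values in $\{-1,0,1\}$ satisfies $Lf=z$. For $1<t<2$, put

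$$S(x,t)=f(x,t)+f(-x,t+2).$$

This function has integer values in $[-2,2]$. The equations for $\ell=0$ show that $\sum_j(\bar f-h)(t+2j)$ is a constant $\beta$. Thus $\bar S=2h+\beta$ on $(1,2)$, and $|\bar S|\le2$ forces $|\beta|\le2\varepsilon$.

Next we show that $S_Y$ is continuous if $\ell\ge1$. On $(1,2)$ it coincides with $F(t)=\sum_j(-1)^{j\ell}f_Y(t+2j)$. Put $\mu_m=(m+\ell/2)\pi$. The functions $e^{i\mu_mt}$, $m\in\mathbb Z$, form an orthogonal basis of $L^2(0,2)$. For $m\ge1$, the moment equations, Taylor's formula, and (2.18) give

$$\int_0^2Fe^{i\mu_mt}dt=\int f_Ye^{i\mu_mt}dt=-i(\lambda_{\ell,m}-\mu_m)\int tf_Ye^{i\mu_mt}dt+O(m^{-2}).$$

The last integrals are square summable in $m$. So these Fourier coefficients of $F$ are absolutely summable. Those with negative frequencies are their conjugates, apart from finitely many. Hence $F$ is continuous.

For a.e. $t\in(1,3/2)\setminus D$, the function $2-S(\cdot,t)$ has values in $[0,4]$ and mean at most $4\varepsilon$. Therefore the variance of $S(\cdot,t)$, which is the sum of $S_Y(t)^2$ over all $Y$ with $\ell\ge1$, is at most $16\varepsilon$. The finite partial sums are continuous and $D$ is nowhere dense, so this bound also holds for a.e. $t\in D$.

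For a.e. $t\in D$, however, $S(\cdot,t)$ has integer values and mean $\frac12+\beta$. Its variance is thus at least $(\frac12-2\varepsilon)^2>16\varepsilon$. This is a contradiction. □

## 3. Neumann boundary control.

### 3.1. The initial-value problem and the moment problem.

We now replace (2.3) by

$$\partial_\nu y=f\quad\text{on }\partial\Omega\times(0,T).\tag{3.1}$$

Let $(\varphi_k)_{k\ge0}$ be a real orthonormal basis of Neumann eigenfunctions, with $0=\lambda_0<\lambda_1\le\cdots$, and put $b_k=\varphi_k|_\Gamma$. Equation (2.6) holds for all $k\ge0$. For $k\ge1$, the definition of $z_k$ and the moment equations (2.7) are unchanged. For the constant mode, the end conditions become

$$(Lf)_0:=\iint f\,b_0\,(1+it)\,dx\,dt=z_0:=i\langle y_0,\varphi_0\rangle-\langle y_1,\varphi_0\rangle.\tag{3.2}$$

The imaginary part corresponds to the additional integral constraint in [7]. In the norms $\|\cdot\|_s$, in (2.5), and in all other weights, we use $\lambda_1$ in place of $\lambda_0$. We define $N_T$, $B_T$, regular states, and (H) as before.

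Hypothesis (H) holds, for example, if $\Gamma=\partial\Omega$ and $T_0$ is large, since all data in $H^2\times H^1$ can then be stopped by $L^2$-controls [18].

### 3.2. The bang-bang principle.

**Theorem 3.1.** *Let $n\ge2$, and assume* (H) *for the boundary condition* (3.1). *Then Theorem 2.1, Theorem 2.3, and Corollary 2.4 hold for* (3.1).

*Proof.* Only the constant mode requires attention. A delay by $\tau$ changes $(Lf)_0$ into $(Lf)_0+i\tau\operatorname{Re}(Lf)_0$. We therefore define

$$(\rho*z)_0=z_0+i\Big(\int\tau\rho(\tau)\,d\tau\Big)\operatorname{Re}z_0 .$$

Then again $L(\rho*f)=\rho*Lf$, the operator $\rho*L$ is compact into every $X^s$, and $\rho*z\to z$ in $X^s$ as the width tends to zero. Section 2.7 uses no other properties of $L$, apart from the continuity of its components. So Theorem 2.7 remains valid.

In (2.8), the term of $\psi_c$ with $k=0$ is now $b_0\operatorname{Re}(c_0(1+it))$. In the proof of Lemma 2.9, we require in addition that $\kappa$ have width at most $\lambda_1/2$, and for $k=0$ we use the scale $\lambda_1$. Averaging $\psi_c$ in time replaces $c_0$ by $c_0'=c_0-\bar\tau\operatorname{Im}c_0$, where the mean delay $\bar\tau$ lies in $[0,1/2]$. Thus

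$$\tfrac12|c_0|\le|c_0'|\le\tfrac32|c_0|,$$

and all estimates in that proof remain true. The proofs of Lemma 2.10 and of sections 2.8.1, 2.9.1, and 2.9.2 now apply without change. □
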